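# Harmonic Kernel Stability and the Limits of Label-Free Model Selection for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kernel stability (KS) was introduced to bound the stability and the generalization error of a kernel machine from the kernel matrix alone. We ask what the best such bounds are for the support vector machine (SVM), matrix by matrix. For uniform stability, the off-diagonal entries do not help: the classical bound κ/(2nλ) is attained on every kernel matrix whenever it is at most 1/2. For generalization, KS does carry information, but through its reciprocal. We define a harmonic KS and prove that, up to a logarithmic factor, it is a lower bound on the worst-case generalization gap for every normalized kernel matrix. For the Gaussian kernel in fixed dimension, it determines this gap up to logarithmic factors, for every width and every set of inputs. When the dimension is unrestricted, the gap is NP-hard to approximate within n^(1/6−ε).**

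***Index Terms*—Generalization error, hardness of approximation, kernel selection, model selection, stability, support vector machine (SVM).**

## I. Introduction

Many model selection criteria add to the training error a penalty that ignores the labels. For kernel ridge regression and the least squares SVM, the ideal penalty is the trace formula of Mallows [3]. The SVM is nonlinear in the labels, so that formula does not apply.

Liu *et al.* [1] proposed a substitute. Let $\mathbf K^i$ be the kernel matrix $\mathbf K$ with its $i$th row and column set to zero, and let $\beta_i=\|\mathbf K-\mathbf K^i\|_2$. Their empirical kernel stability (KS) is $\hat\beta=\max_i\beta_i$. They bound the uniform stability and the generalization error of the SVM by increasing functions of KS, and they penalize the training error by a multiple of $\hat\beta/n$.

This raises a question: *for a given kernel matrix, what is the smallest bound that holds for all labels, and can it be computed?* We give four answers.

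1) No kernel matrix certifies a uniform stability below $\min\{\kappa/(2n\lambda),1/2\}$, where $\kappa$ is its largest diagonal entry.
2) On every normalized kernel matrix, the generalization gap on random labels is at least $H=n^{-1}\sum_i(n\lambda+\beta_i)^{-1}$, up to a logarithmic factor.
3) For the Gaussian kernel in fixed dimension, $H$ is also an upper bound for all label distributions, up to logarithmic factors.
4) In general, the smallest valid bound is NP-hard to approximate within a polynomial factor.

### A. Related Work

*1) Stability:* The bound $\kappa/(2n\lambda)$ is due to Bousquet and Elisseeff [2], and related leave-one-out bounds appear in [5]. Tightness results in stability theory, such as [6], construct a bad instance. Here the inputs and the kernel are given, and only the labels may be chosen. We use the known fact that a strongly regularized SVM is a mean classifier [7], together with the local search argument for maximum cut. Labelings that defeat leave-one-out prediction were studied for special symmetric matrices in [8].

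*2) Generalization Bounds:* The sharp margin bounds of [9], [10] are tight for worst-case distributions. The closest instance-wise result is that of Sabato *et al.* [11], whose eigenvalue bound has a corresponding lower bound for sub-Gaussian product distributions. For Gaussian kernels, the upper bounds of [12], [13] depend on covering numbers of the input space or of the support. Our lower bound makes no distributional assumption, and our upper bound can be polynomially smaller than eigenvalue and covering bounds (Remark 2). We borrow the summation over cells from the analysis of histogram rules [14], and the decomposition into chains from isotonic regression [15]. We know of no earlier hardness result for the ideal penalty.

*3) Outlines:* Section II fixes the notation. Sections III, IV, and V treat uniform stability, generalization, and hardness. Section VI draws the consequences for model selection. Sections VII and VIII discuss the results and conclude. The main proofs are in the Appendices.

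## II. Preliminaries and Notations

Fix inputs $x_1,\dots,x_n$ and a kernel $K$ with reproducing kernel Hilbert space $\mathcal H_K$. Write $K_x=K(x,\cdot)$ and $\kappa=\max_i\mathbf K_{ii}$. We call $\mathbf K$ *normalized* if its diagonal entries are all 1. The letter $c$ denotes absolute constants, and $c_d$ denotes constants that depend only on $d$.

For labels $y\in\{\pm1\}^n$, the SVM $f=f_y$ minimizes
$$F_y(g)=\sum_{j=1}^n\ell\big(y_jg(x_j)\big)+n\lambda\|g\|_K^2,\qquad \ell(t)=\max(0,1-t).$$
The function $f^i=f_y^i$ minimizes the objective $F_y^i$ obtained by deleting the $i$th loss term. As in [2], the factor $n\lambda$ is kept fixed.

Put $C=1/(2n\lambda)$. A function is optimal if and only if it equals $\sum_j\omega_jy_jK_{x_j}$, summed over the retained points, where
$$0\le\omega_j\le C,\qquad \omega_j=C\text{ if the margin at }x_j\text{ is}<1,\qquad \omega_j=0\text{ if it is}>1.\tag{1}$$
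Comparison with $g=0$ gives $F_y(f)\le n$ and $\|f\|_K\le\lambda^{-1/2}$. Adding the strong convexity inequalities for $F_y$ and $F_y^i$ gives the bound of [2]:
$$\|f-f^i\|_K\le C\sqrt{\mathbf K_{ii}}.\tag{2}$$

*Definition 1 (Label-Free Stability):*
$$\gamma(\mathbf K,\lambda)=\max_y\max_{i,j}\big|\ell(y_jf_y(x_j))-\ell(y_jf_y^i(x_j))\big|.$$

This is the empirical uniform stability of [1, Remark 1], maximized over the labels. Any bound on uniform stability that depends only on $\mathbf K$ and $\lambda$ is at least $\gamma$.

For generalization, we clip the predictions as usual [16], writing $\bar g=\max(-1,\min(1,g))$. The classifier is unchanged, and its loss $1-y\bar g(x)$ dominates the classification error.

Suppose that the labels are independent, and let $\xi_i=y_i-\mathbb Ey_i$. The expected loss of $\bar f$ on fresh labels at the same inputs exceeds its expected training loss by $n^{-1}\sum_i\mathbb E\,\xi_i\bar f(x_i)$. This is a covariance penalty in the sense of Efron [4].

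*Definition 2 (Ideal Label-Free Penalty):*
$$\operatorname{pen}(\mathbf K,\lambda)=\max\ \frac1n\sum_{i=1}^n\mathbb E\,\xi_i\bar f_y(x_i),$$
where the maximum is over all product distributions of $y$.

Thus, pen is the smallest label-free bound on the expected generalization gap at the given inputs. Since $f^i$ is independent of $y_i$ and $\mathbb E|\xi_i|\le1$, (2) gives
$$\mathbb E\,\xi_i\bar f(x_i)\le C\mathbf K_{ii}.\tag{3}$$

We also need the following standard estimate.

*Lemma 1:* Let $W$ be a space of functions of dimension $D\ge1$, and let $\xi_1,\dots,\xi_k$ be independent and centered, with $|\xi_i|\le2$. Then
$$\mathbb E\sup_{g\in W}\sum_{i\le k}\xi_i\bar g(x_i)\le c\sqrt{Dk}.$$

*Proof:* We have $\bar g=-1+\int_{-1}^1\mathbf 1\{g>t\}\,dt$, and the sets $\{g>t\}$ have VC dimension at most $D+1$. Apply symmetrization, contraction, and Dudley's bound $c\sqrt{vk}$ on the Rademacher supremum of a class of VC dimension $v$ on $k$ points [17, Sec. 8.3]. ∎

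## III. Kernel Matrix and Uniform Stability

In this section, we show that the off-diagonal entries of $\mathbf K$ cannot improve the classical bound in its useful range.

*Theorem 1:* For every kernel matrix and every $\lambda>0$,
$$\min\Big\{\frac{\kappa}{2n\lambda},\frac12\Big\}\le\gamma(\mathbf K,\lambda)\le\frac{\kappa}{2n\lambda}.$$
If $n\lambda\ge\kappa$, a single labeling satisfies, for all $i$,
$$\ell(y_if^i(x_i))-\ell(y_if(x_i))=\frac{\mathbf K_{ii}}{2n\lambda}\qquad\text{and}\qquad y_if^i(x_i)\le0.\tag{4}$$

Among normalized matrices, KS ranges from 1 to about $\sqrt n$. For $n\lambda\ge1$, all these matrices have exactly the same label-free stability. Each also admits a labeling on which no leave-one-out prediction has the correct sign.

*Remark 1:* The threshold $n\lambda\ge\kappa$ for (4) is sharp. Take the $3\times3$ all-ones matrix and $C>1/2$. Two labels agree; let $i$ be the third point. The loss difference at $i$ is either $0$ or $1-\min(C,1)$, and both are less than $C$.

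## IV. Generalization Bounds With Harmonic KS

The expected generalization gap does depend on the off-diagonal entries. We measure this dependence as follows.

*Definition 3 (Harmonic KS):* For a normalized kernel matrix,
$$H=H(\mathbf K,\lambda)=\frac1n\sum_{i=1}^n\frac1{n\lambda+\beta_i}.$$

By the proof of [1, Th. 7],
$$\beta_i=\frac12\Big(1+\sqrt{1+4\textstyle\sum_{j\ne i}\mathbf K_{ij}^2}\Big).\tag{5}$$
In particular, $1\le\beta_i\le n$ and $1/(n\lambda+\hat\beta)\le H\le1$.

*Theorem 2:* For every normalized kernel matrix and every $\lambda>0$,
$$\operatorname{pen}(\mathbf K,\lambda)\ge\frac{H}{4\sqrt{\ln(8/H)}}.$$
The gap is already this large for uniformly random labels.

A small KS therefore forces the SVM to overfit noise. If $\hat\beta\le n\lambda$, the gap is within a logarithmic factor of the universal upper bound $1/(2n\lambda)$.

For the Gaussian kernel $\exp(-\|x-x'\|^2/2\tau)$, the converse also holds. Below, $R$ and $R_{\rm emp}$ denote the generalization error and the empirical error under the hinge loss.

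*Theorem 3:* Let $K$ be a Gaussian kernel of any width on $\mathbb R^d$, let $n\ge2$, and let $\lambda\le1$. For all inputs,
$$\frac{H}{4\sqrt{\ln(16n)}}\le\operatorname{pen}(\mathbf K,\lambda)\le c_d\,\ln^{d/2}(n/\lambda)\,H.$$
For i.i.d. samples and every input distribution $\mu$ on $\mathbb R^d$,
$$\frac{\mathbb EH}{4\sqrt{\ln(16n)}}\le\sup_{\mathbb P:\ \mathbb P_X=\mu}\mathbb E\big[R(\bar f)-R_{\rm emp}(\bar f)\big]\le c_d\,\ln^{d/2}(n/\lambda)\,\mathbb EH.$$

The constants do not depend on the width, and no density or bounded support is required.

*Remark 2:* Let $n\lambda=1$. Place $n^{1/3}$ clusters of $n^{1/3}$ identical points far apart on a line, and put the remaining points in one more cluster. Theorem 3 shows that the penalty is $n^{-1/2}$, up to logarithms. On the same example, the stability bound (3) equals $1/2$. Bounds of the form $\sqrt{(\text{covering number})/n}$ have order $n^{-1/3}$. So do bounds of the form
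$$\min_k\Big\{\sqrt{k/n}+\sqrt{\textstyle\sum_{j>k}\sigma_j/(n^2\lambda)}\Big\},$$
where $\sigma_1\ge\sigma_2\ge\cdots$ are the eigenvalues of $\mathbf K$.

## V. Hardness of the Ideal Penalty

One might hope that a more elaborate statistic of $\mathbf K$ would extend Theorem 3 to all dimensions or all kernels. We say that an algorithm *approximates* pen *within* $r$ if, given rational $\mathbf K$ and $\lambda$, it returns a number between pen and $r\cdot\operatorname{pen}$.

*Theorem 4:* Unless P = NP, no polynomial-time algorithm approximates pen:

1) within $n^{1/6-\varepsilon}$, for any fixed $\varepsilon>0$, on Gaussian kernel matrices of inputs of unrestricted dimension;
2) within $n^{1/63}$ on normalized kernel matrices with $n\lambda=1$.

In the reduction, auxiliary points force the SVM to be nearly monotone along the edges of a graph. Its ability to fit noise is then governed by the independence number of the graph.

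*Remark 3:* By Theorem 1, all the matrices in part 2) have label-free stability exactly $1/2$. Their ideal penalties nevertheless differ by polynomial factors that are NP-hard to detect.

## VI. Model Selection

For Gaussian kernels in low dimension, Theorem 3 suggests the criterion
$$\arg\min_{K\in\mathcal K}\ R_{\rm emp}(\bar f)+\eta\,H(\mathbf K,\lambda),$$
where $\mathcal K$ is the set of candidates and $\eta$ is a tradeoff parameter. By (5), computing $H$ takes $O(n^2)$ operations, the same as computing $\hat\beta$.

The two penalties order the widths in opposite ways. Every $\beta_i$ is nondecreasing in $\tau$. Hence $\hat\beta/n$ grows with the width, while $H$ falls. For distinct inputs and $\tau\to0$, we have $\mathbf K\to\mathbf I$. At that matrix $\hat\beta/n=1/n$, whereas the ideal penalty is $\min\{1,1/(2n\lambda)\}$, its largest possible value.

## VII. Discussion

### A. Stability

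The constant $1/2$ in Theorem 1 cannot be raised above 1, as $\mathbf K=\mathbf I$ shows. We have not determined its best value. As in [1], the SVM here has no offset.

### B. Penalties

Theorem 3 bounds the expected gap of each candidate kernel. It is not an oracle inequality for the selected kernel, and we report no experiments. The optimal powers of the logarithms and the optimal hardness exponents remain open. Our results do not concern the second use of KS in [1], which is to control the variance of cross-validation.

## VIII. Conclusion

We studied how much a kernel matrix can certify about the SVM. For uniform stability below $1/2$, only its diagonal matters. For generalization, the numbers $\|\mathbf K-\mathbf K^i\|_2$, combined harmonically, give a universal lower bound that is nearly exact for Gaussian kernels in fixed dimension. In general, no efficient formula comes close to the ideal penalty unless P = NP.

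## Appendix A: Proof of Theorem 1

The upper bound follows from (2).

*Proof of (4):* Suppose that $2C\kappa\le1$, and let $y$ minimize $y^T\mathbf Ky$ over $\{\pm1\}^n$. Flipping $y_j$ cannot decrease this form, so
$$y_j\sum_{k\ne j}\mathbf K_{jk}y_k\le0\quad\text{for all }j.\tag{6}$$
Thus $g=C\sum_ky_kK_{x_k}$ has all margins at most $C\kappa$, and $g-Cy_iK_{x_i}$ has all margins at most $2C\kappa\le1$. By (1), these functions are $f$ and $f^i$. Since $\ell$ is linear on $(-\infty,1]$, the loss difference at $i$ is $C\mathbf K_{ii}$. The sign statement is (6).

*Lower bound:* We assume that $\gamma<1/2$ and show that $\gamma=C\kappa$. Let $y$ maximize $J(y)=\min F_y$, and put $t_i=y_if^i(x_i)$.

Let $y'$ be $y$ with its $i$th label flipped. The two labelings have the same $F^i$ and the same $f^i$. Therefore,
$$\min F^i+\ell(t_i)\ge J(y)\ge J(y')\ge\min F^i+\ell(-t_i)-\gamma.$$
This gives $t_i\le\gamma/2$, so $\ell(y_if(x_i))\ge1-3\gamma/2>0$ for every $i$. By (1),
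$$f=C\sum_jy_jK_{x_j},\qquad CJ(y)=Cn-\tfrac12\|f\|_K^2.$$

We next show that $t_i\le0$. For every $u\in[-C,C]^n$, weak duality for the labeling $\operatorname{sign}u$ and the maximality of $y$ give
$$CJ(y)\ge\|u\|_1-\tfrac12u^T\mathbf Ku.$$
Write $f^i=\sum_j\omega_jy_jK_{x_j}$ as in (1), with $\omega_i=0$, and take $u_j=(2\omega_j-C)y_j$. Then $u$ represents the function $2f^i-f$, and $\|u\|_1\ge Cn-2\sum_{j\ne i}(C-\omega_j)$. It follows that
$$0\le\sum_{j\ne i}(C-\omega_j)+\langle f^i,f^i-f\rangle_K=\sum_{j\ne i}(C-\omega_j)\big(1-y_jf^i(x_j)\big)-Ct_i.$$
By (1), every term of the last sum is nonpositive. Hence $t_i\le0$.

Consequently, $\ell(y_jf(x_j))\ge1-\gamma$ and $\ell(y_jf^i(x_j))\ge1-2\gamma>0$ for all $i,j$. By (1), $f^i=f-Cy_iK_{x_i}$, and the loss difference at $i$ is $C\mathbf K_{ii}$. Maximizing over $i$ gives $\gamma=C\kappa$. ∎

## Appendix B: Proof of Theorem 2

Let $y$ be uniform, and put
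$$b=\sqrt{2\ln(8/H)}\ge2,\qquad \mathbf B=b^{-1}(n\lambda\mathbf I+\mathbf K^{1/2})^{-1},\qquad \mathbf A=\mathbf K\mathbf B.$$
The function $g=\sum_j(\mathbf By)_jK_{x_j}$ has values $g(x_i)=(\mathbf Ay)_i$. Since $1-y_i\bar f(x_i)\le\ell(y_if(x_i))$ and $F_y(f)\le F_y(g)$,
$$\sum_iy_i\bar f(x_i)\ge n-F_y(g)\ge y^T\mathbf Ay-n\lambda\|g\|_K^2-\sum_i\big(|g(x_i)|-1\big)_+.\tag{7}$$

The first term on the right has mean $\operatorname{tr}\mathbf A$. The second has mean
$$n\lambda\operatorname{tr}(\mathbf K\mathbf B^2)\le b^{-1}\operatorname{tr}\mathbf A\le\tfrac12\operatorname{tr}\mathbf A.$$
For the third, $\mathbf A^2\preceq\mathbf K/b^2$, so every row of $\mathbf A$ has norm at most $1/b$. Hoeffding's inequality yields
$$\mathbb E\big(|g(x_i)|-1\big)_+\le\int_1^\infty2e^{-b^2t^2/2}\,dt\le\frac2{b^2}e^{-b^2/2}\le\frac H{8b}.$$

It remains to bound the trace. Let $\nu_i$ be the spectral measure of $\mathbf K$ at the $i$th coordinate vector $e_i$. Since $\mathbf K_{ii}=1$, the measure $\sigma\,d\nu_i(\sigma)$ is a probability measure, and its mean is
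$$\|\mathbf Ke_i\|^2=\|(\mathbf K-\mathbf K^i)e_i\|^2\le\beta_i^2.$$
The function $\sigma\mapsto1/(n\lambda+\sqrt\sigma)$ is convex and decreasing. By Jensen's inequality,
$$b\,\mathbf A_{ii}=\int\frac{\sigma\,d\nu_i(\sigma)}{n\lambda+\sqrt\sigma}\ge\frac1{n\lambda+\beta_i}.$$
Thus $\operatorname{tr}\mathbf A\ge nH/b$. Taking expectations in (7) gives $\operatorname{pen}\ge3H/(8b)$, which implies the claim. ∎

## Appendix C: Proof of Theorem 3

Since $H\ge1/(2n)$, the first lower bound follows from Theorem 2. For the second, take uniform labels independent of the inputs. Then $R(\bar f)=1$, and Theorem 2 applies conditionally on the inputs.

For the upper bounds, rescale so that $\tau=1$. Partition $\mathbb R^d$ into cubes $Q_k$, $k\in\mathbb Z^d$, of diameter 1. Let $n_k$ be the number of inputs in $Q_k$, and put $\phi(t)=t/(n\lambda+\sqrt t)$.

*1) One cube:* Translate a corner of $Q_k$ to the origin. The functions $e^{-\|x\|^2/2}x^p/\sqrt{p!}$, $p\in\mathbb N_0^d$, form an orthonormal basis of $\mathcal H_K$ [16, Sec. 4.4]. Let $r\ge1$ be minimal with $r!\ge n/\lambda$. For $\|g\|_K\le\lambda^{-1/2}$, discarding the degrees above $r$ changes $g$ on $Q_k$ by at most
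$$\|g\|_K\Big(\sum_{j>r}1/j!\Big)^{1/2}\le(\lambda\,r!)^{-1/2}\le n^{-1/2}.$$
The truncations lie in a space of dimension $D\le(r+1)^d\le c_d\ln^d(n/\lambda)$. By Lemma 1,
$$\mathbb E\sup_{\|g\|_K\le\lambda^{-1/2}}\ \sum_{x_i\in Q_k}\xi_i\bar g(x_i)\le c\sqrt{Dn_k}.\tag{8}$$
By (3), the cube also contributes at most $n_k/(2n\lambda)$ to $\sum_i\mathbb E\,\xi_i\bar f(x_i)$. Taking the smaller bound for each cube, we obtain
$$n\operatorname{pen}\le c\sqrt D\sum_k\phi(n_k).\tag{9}$$

*2) From cubes to harmonic KS:* Write $|\cdot|$ for the $\ell_1$ norm. Call $k$ *dominant* if $n_l\le4^{|l-k|}n_k$ for all $l$. For each $k$, let $k^*$ maximize $n_l4^{-|l-k|}$ over $l$. By the triangle inequality, $k^*$ is dominant. Moreover, $n_k\le4^{-|k-k^*|}n_{k^*}$.

Since $\phi(t)/\sqrt t$ is nondecreasing, $\phi(n_k)\le2^{-|k-k^*|}\phi(n_{k^*})$. Hence
$$\sum_k\phi(n_k)\le3^d\sum_{k\text{ dominant}}\phi(n_k).$$
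If $x_i$ lies in a dominant cube $Q_k$, then
$$\sum_j\mathbf K_{ij}^2\le n_k\sum_l4^{|l-k|}e^{-\operatorname{dist}(Q_k,Q_l)^2}\le c_dn_k,$$
so $\beta_i\le c_d\sqrt{n_k}$ by (5). Therefore,
$$\sum_k\phi(n_k)\le c_d\,nH.\tag{10}$$
Together with (9), this proves the first upper bound.

*3) Random inputs:* Let $\mathbb P_n$ be the empirical distribution, and put $s_k=n\mu(Q_k)$. The expected gap equals $\sum_k\Delta_k$, where
$$\Delta_k=\mathbb E\,(\mathbb P_n-\mathbb P)\big[\mathbf 1_{Q_k}(x)\,y\bar f(x)\big].$$
By (2), replacing one example with an independent copy changes $f$ by at most $2C$ everywhere. Hence $n\Delta_k\le s_k/(n\lambda)$. Symmetrization and (8) also give
$$n\Delta_k\le c\sqrt D\,\mathbb E\sqrt{n_k}\le c\sqrt D\min\{\sqrt{s_k},s_k\}.$$
If $s_k\ge1$, the Paley–Zygmund inequality gives $\mathbb E\phi(n_k)\ge\phi(s_k/2)/8$. If $s_k<1$, then $\Pr(n_k\ge1)\ge s_k/2$, so $\mathbb E\phi(n_k)\ge s_k\phi(1)/2$. In both cases $n\Delta_k\le c\sqrt D\,\mathbb E\phi(n_k)$. Summing over $k$ and applying (10) completes the proof. ∎

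## Appendix D: Proof of Theorem 4

Let $G=(V,E)$ be a graph with $N\ge2$ vertices and independence number $\alpha$. Write each edge as $uv$ in a fixed order. We use two published results.

- In every orientation of $G$, the vertices can be partitioned into at most $\alpha$ directed paths [18].
- For every $\epsilon>0$, no polynomial-time algorithm distinguishes $\alpha\ge N^{1-\epsilon}$ from $\alpha\le N^\epsilon$, unless P = NP [19].

Each sample below consists of $m$ copies of a point $x_u$ for every vertex, and of one or more copies of an *edge point* $z_{uv}$ for every edge.

*Lemma 2:* Suppose that the following conditions hold.

- **(P1)** The labels of the edge points determine an orientation of $G$ such that, whatever the other labels are, $\bar f(x_u)\ge\bar f(x_v)-N^{-2}$ whenever $u\to v$.
- **(P2)** For every product distribution of the labels, the edge points contribute at most $c\sqrt{Nm}$ to $\sum_i\mathbb E\,\xi_i\bar f(x_i)$.
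- **(P3)** There is $\rho\in[1/2,1]$ with the following property. If $a\in[0,1]^V$ satisfies $|a_u-a_v|\ge1/(2N)$ on all edges, then some $g\in\mathcal H_K$ satisfies, for all vertices and edges,
$$g(x_u)=\rho a_u,\qquad \operatorname{sign}(a_u-a_v)\,g(z_{uv})\ge1,\qquad n\lambda\|g\|_K^2\le\sqrt m.$$

Then
$$(\alpha/14-1)\sqrt m\le n\operatorname{pen}\le c\sqrt{\alpha Nm}.\tag{11}$$

*Proof:* Let $\Xi_u$ be the sum of $\xi_i$ over the copies of $x_u$. These sums are independent and centered, with variance at most $m$.

For the upper bound, condition on the edge labels, and partition the orientation from (P1) into at most $\alpha$ paths. On a path $u_1\to\dots\to u_k$, put $h_j=\min_{l\le j}\bar f(x_{u_l})$. This sequence is nonincreasing, lies in $[-1,1]$, and satisfies $|h_j-\bar f(x_{u_j})|\le1/N$. Abel summation and Doob's $L^2$ inequality give
$$\mathbb E\sum_j\Xi_{u_j}h_j\le3\,\mathbb E\max_l\Big|\sum_{j\le l}\Xi_{u_j}\Big|\le6\sqrt{km}.$$
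By the Cauchy–Schwarz inequality, the sum over the paths is at most $6\sqrt{\alpha Nm}$. Replacing $h$ by $\bar f$ adds at most $N^{-1}\sum_u\mathbb E|\Xi_u|\le\sqrt m$. Condition (P2) covers the remaining points.

For the lower bound, let $I$ be a maximum independent set. Give the vertices distinct ranks $r_u\in\{1,\dots,N\}$, with the highest ranks on $I$. Label $z_{uv}$ by $\operatorname{sign}(r_u-r_v)$, and label the vertex copies uniformly at random. Apply (P3) to
$$a_u=\frac{r_u}{2N}+\frac12\mathbf 1\{u\in I,\ \Xi_u>0\}.$$
Since $I$ is independent, the second term only widens the differences along edges. Thus $g$ has zero loss on the edge points. The inequality $F_y(f)\le F_y(g)$ now gives
$$\sum_u\Xi_u\bar f(x_u)\ge\rho\sum_u\Xi_ua_u-\sqrt m.$$
Hölder's inequality and $\mathbb E\,\Xi_u^4\le3m^2$ give $\mathbb E|\Xi_u|\ge\sqrt{m/3}$. Hence $\mathbb E\sum_u\Xi_ua_u\ge(\alpha/4)\sqrt{m/3}$, and the lower bound follows. ∎

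For large $N$, (11) separates the cases $\alpha\ge N^{1-\epsilon}$ and $\alpha\le N^\epsilon$ by a factor of order $N^{1/2-3\epsilon/2}$. It therefore suffices to construct, in polynomial time, samples satisfying (P1)–(P3) with $n=O(N^3)$ for part 1) and $n=O(N^{31})$ for part 2).

*Proof of part 1):* Put
$$m=N^2,\quad n=N^3+|E|,\quad L=2nN^2,\quad \rho=1-L^{-12},\quad \lambda=L^{-13}.$$
In $\mathbb R^V$, take $x_u=e_u$ and one copy of $z_{uv}=Le_u-(L-1)e_v$. Use the Gaussian kernel $e^{-\theta\|x-x'\|^2}$ with $\theta=-\ln\rho\in[L^{-12},2L^{-12}]$. The entries of $\mathbf K$ are powers of $\rho$ with polynomially bounded integer exponents, so they are rationals of polynomial length.

The coefficients $(1,-L,L-1)$ form an affine dependence among $z_{uv},e_u,e_v$. Hence the constant and linear terms of the exponential cancel in the following squared norm. Since $0\le e^{-t}-1+t\le t^2/2$ for $t\ge0$,
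$$\|K_{z_{uv}}-LK_{e_u}+(L-1)K_{e_v}\|_K^2\le\tfrac12(2\theta L^2)^2(2L)^2=8\theta^2L^6.$$
With $\|f\|_K\le\lambda^{-1/2}$, this yields
$$|f(z_{uv})-Lf(e_u)+(L-1)f(e_v)|\le6L^{-5/2}\le N^{-2}.\tag{12}$$

If $z_{uv}$ has label $+1$, then $F_y(f)\le n$ implies $f(z_{uv})\ge1-n$. By (12), $f(e_u)\ge(1-1/L)f(e_v)-n/L$. Therefore,
$$\bar f(e_u)\ge\bar f(e_v)-(n+1)/L\ge\bar f(e_v)-N^{-2}.$$
If the label is $-1$, the same argument applied to $-f$ gives the orientation $v\to u$. This proves (P1).

By (12), $f$ is within $N^{-2}$ of a linear function on the edge points. By Lemma 1, their contribution is at most $c\sqrt{N|E|}+1$, which proves (P2).

For (P3), take $g(x)=e^{-\theta\|x\|^2}\langle a,x\rangle$. Then $g(e_u)=\rho a_u$ and
$$n\lambda\|g\|_K^2=\frac{n\lambda\|a\|^2}{2\theta}\le\frac{nN}{2L}\le1.$$
Since $e^{-\theta\|z_{uv}\|^2}\ge1/2$, the margin at $z_{uv}$ is at least $\frac12\big(L/(2N)-1\big)\ge1$.

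*Proof of part 2):* Put $\delta=1/(8N^7)$, $m=N^2\delta^{-4}$, and $M=m/N^4$. Use the linear kernel on the unit vectors
$$x_u=\sqrt{1-2\delta^2}\,e_0+\sqrt2\,\delta e_u,\qquad z_{uv}=(e_u-e_v)/\sqrt2,$$
where $e_0$ is an extra coordinate vector. Take $M$ copies of each $z_{uv}$, and let $\lambda=1/n$. The kernel matrix is rational and normalized, and $n\le2mN=O(N^{31})$.

Let $s$ be the majority label of $z_{uv}$, with ties broken toward $+1$. Since $F_y(f)\le n$, we have $sf(z_{uv})\ge-2n/M\ge-4N^5$. Since $x_u-x_v=2\delta z_{uv}$, it follows that $s\big(f(x_u)-f(x_v)\big)\ge-N^{-2}$. Clipping preserves this inequality, which proves (P1).

The copies of one edge point contribute at most $\sqrt M$, and $|E|\sqrt M\le\sqrt m$. This proves (P2).

For (P3), take $\rho=1$ and $g=\sum_ua_ue_u/(\sqrt2\,\delta)$. Then $g(x_u)=a_u$, the edge margins are at least $1/(4N\delta)\ge1$, and $\|g\|_K^2\le N/(2\delta^2)\le\sqrt m$. ∎

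## References

[1] Y. Liu, S. Liao, H. Zhang, W. Ren, and W. Wang, "Kernel stability for model selection in kernel-based algorithms," *IEEE Trans. Cybern.*, doi: 10.1109/TCYB.2019.2923824.

[2] O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Mach. Learn. Res.*, vol. 2, 2002.

[3] C. L. Mallows, "Some comments on $C_p$," *Technometrics*, vol. 15, 1973.

[4] B. Efron, "The estimation of prediction error: Covariance penalties and cross-validation," *J. Amer. Stat. Assoc.*, vol. 99, 2004.

[5] T. Zhang, "Leave-one-out bounds for kernel methods," *Neural Comput.*, vol. 15, 2003.

[6] P. Dewasurendra, "The sharp tail of uniform stability," arXiv:2608.24098, 2026.

[7] B. van Rooyen, A. K. Menon, and R. C. Williamson, "Learning with symmetric label noise: The importance of being unhinged," in *Proc. NIPS*, 2015.

[8] A. Kowalczyk and O. Chapelle, "An analysis of the anti-learning phenomenon for the class symmetric polyhedron," in *Proc. ALT*, 2005.

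[9] A. Grønlund, L. Kamma, and K. G. Larsen, "Near-tight margin-based generalization bounds for support vector machines," in *Proc. ICML*, 2020.

[10] K. G. Larsen and N. Schalburg, "Tight generalization bounds for large-margin halfspaces," arXiv:2502.13692, 2025.

[11] S. Sabato, N. Srebro, and N. Tishby, "Distribution-dependent sample complexity of large margin learning," *J. Mach. Learn. Res.*, vol. 14, 2013.

[12] I. Steinwart and C. Scovel, "Fast rates for support vector machines using Gaussian kernels," *Ann. Stat.*, vol. 35, 2007.

[13] T. Hamm and I. Steinwart, "Adaptive learning rates for support vector machines working on data with low intrinsic dimension," *Ann. Stat.*, vol. 49, 2021.

[14] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[15] Q. Han, T. Wang, S. Chatterjee, and R. J. Samworth, "Isotonic regression in general dimensions," *Ann. Stat.*, vol. 47, 2019.

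[16] I. Steinwart and A. Christmann, *Support Vector Machines*. Springer, 2008.

[17] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[18] T. Gallai and A. N. Milgram, "Verallgemeinerung eines graphentheoretischen Satzes von Rédei," *Acta Sci. Math. (Szeged)*, vol. 21, 1960.

[19] D. Zuckerman, "Linear degree extractors and the inapproximability of max clique and chromatic number," *Theory Comput.*, vol. 3, 2007.
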